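\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\gap}{\underline{\lambda}}

\title{\LARGE\bf On Network-Independent Gains for Linear Distributed
Optimization Algorithms under the Restricted Secant Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
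\maketitle

\begin{abstract}
This paper studies distributed optimization over directed, strongly connected, weight-balanced networks. The algorithms are linear and time-invariant, with common scalar gains and one gradient evaluation per iteration, as are the proportional-integral (PI) algorithm, PI consensus, EXTRA and DIGing. We ask when one choice of gains works on a whole family of networks. For smooth costs with a known strong convexity modulus, exchanging one vector per iteration suffices on all such networks. We prove that the restricted secant inequality (RSI) cannot take the place of this modulus. For any RSI constant $\mu$ and smoothness constant $L_f>\mu$, every such algorithm fails on some directed ring, even for convex costs on $\R^5$. We then quantify the obstruction by the asymmetry $S$ of the network, the slope of the sector containing the numerical range of its Laplacian. For fixed $L_f/\mu>1$ and possibly non-convex local costs that each satisfy RSI, exchanging $\Theta(S)$ vectors per iteration is necessary and sufficient for one algorithm to converge on all networks of asymmetry at most $S$, where $S\ge2$. On the tori generated by a fixed stencil, gains independent of the size exist if and only if the stencil has no drift.
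\end{abstract}

\section{Introduction}

We consider $m$ agents that communicate over a directed graph $\G$ with Laplacian $L$. Agent $i$ holds a private cost $f_i:\R^d\to\R$, and the agents seek
\begin{align}
x_*\in\arg\min_{x\in\R^d}\sum_{i=1}^m f_i(x). \label{eq:opt}
\end{align}
We call $F(x)=\sum_i f_i(x_i)$, for $x\in\R^{md}$, the \emph{cumulative cost}.

Exact algorithms with a fixed stepsize rely on integral feedback. Two examples are the PI consensus algorithm~\cite{WE},
\begin{align}
\dot x=-Lx+\beta Lv-\alpha\nabla F(x),\qquad \dot v=-\beta Lx, \label{eq:pic}
\end{align}
and the PI algorithm~\cite{Kia}, which feeds back the integral state without the second Laplacian. On undirected graphs, neither needs strong convexity. Yi et al.~\cite{Yi} proved linear convergence of the PI algorithm when $\sum_if_i$ satisfies the \emph{restricted secant inequality} (RSI). Chakrabarti and Baranwal~\cite{CB} treated~\eqref{eq:pic} when $F$ satisfies RSI, and added local pre-conditioners to control the influence of the graph. Both analyses impose gain conditions involving the spectral gap, which no agent knows. This is noted as a drawback in~\cite[Remark~4]{Yi}.

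For convex costs on undirected graphs, the dependence can be removed. NIDS has a network-independent stepsize~\cite{NIDS}, and passivity yields local design rules~\cite{JS}. Directed graphs are harder. Gharesifard and Cort\'es~\cite{GC} showed that~\eqref{eq:pic} can be unstable on a balanced digraph, and the gains in~\cite{GC,Kia,SVL} are tuned to the network. Related linear instabilities affect higher-order consensus on large graphs~\cite{TBS}. These difficulties can be avoided under strong convexity. A slow integrator, in the spirit of zero-gradient-sum algorithms~\cite{LT}, converges on every strongly connected balanced digraph with the same gains. We include the short argument as Proposition~\ref{prop:sc} for comparison.

It is natural to expect that RSI can again replace strong convexity. We show that it cannot, and we determine the price of network-independent gains under RSI. Our results concern the \emph{linear algorithms} of Definition~\ref{def:alg}, which have constant scalar gains and evaluate one gradient per iteration. The costs are $L_f$-smooth and satisfy RSI with constant $\mu<L_f$, in the form used in~\cite{CB}. The contributions are as follows.

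\begin{itemize}
\item \emph{No linear algorithm works on all directed rings}, however close $L_f/\mu$ is to one. If it is correct on all of them for isotropic quadratics with curvature in $[\mu,L_f]$, then on every long ring it diverges exponentially for some convex RSI costs on $\R^5$. The divergence survives small errors in the gradients (Theorem~\ref{thm:ring}).

\item \emph{The price is linear in the asymmetry $S$} of Definition~\ref{def:S}. To converge on all networks of asymmetry at most $S$, where $S\ge2$, for possibly non-convex costs, a linear algorithm must store and exchange $\Omega(S)$ vectors per iteration (Theorem~\ref{thm:lower}). A PI algorithm with a bank of $O(S)$ integrators converges linearly on all of them (Theorem~\ref{thm:upper}). The implied constants depend only on $L_f/\mu$. The gains depend on neither the size nor the spectral gap of the network.

\item On translation-invariant networks with a fixed stencil, size-independent gains exist exactly when the stencil has zero drift (Corollary~\ref{cor}).
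\end{itemize}

We describe algorithms by transfer functions, as in~\cite{Canon,Tutorial}. Building a cost around a prescribed oscillation, and making it quadratic near the iterates to gain robustness, follows the counterexamples for the heavy-ball method in~\cite{LRP,GTD}. Here the oscillation has to be found in an arbitrary algorithm. We show that integral action always creates a slow wave travelling around the network, and that friction amplifies this wave, much as in dissipation-induced instabilities in mechanics~\cite{KM}. An RSI cost supplies the friction by gearing the wave to a faster motion of small amplitude.

\section{Assumptions and Preliminaries}

{\bf Notation}: We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\ii$ for the imaginary unit. We identify $\R^2$ with $\C$, for gradients as well as points. Given weights $w_{ij}\ge0$, the Laplacian is $(Lx)_i=\sum_jw_{ij}(x_i-x_j)$, for scalar or vector entries. We let $\gap$ be the second smallest eigenvalue of $(L+L^\top)/2$, and $X_*=(x_*,\dots,x_*)$.

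\begin{assumption}\label{as:graph}
$\G$ is strongly connected, and $\sum_jw_{ij}=\sum_jw_{ji}\le1$ for every $i$.
\end{assumption}

\begin{assumption}\label{as:rsi}
Problem~\eqref{eq:opt} has a solution $x_*$, the gradient $\nabla F$ is $L_f$-Lipschitz, and, with $\mu>0$,
\[
(\nabla F(x)-\nabla F(X_*))^\top(x-X_*)\ge\mu\norm{x-X_*}^2\quad\forall x .
\]
\end{assumption}

A \emph{network} is a graph satisfying Assumption~\ref{as:graph}. For a network, $I-L$ is doubly stochastic, so $\norm{I-L}\le1$. As $F$ is separable, Assumption~\ref{as:rsi} is equivalent to the same conditions on each $f_i$ about $x_*$. We put $\kappa=L_f/\mu$.

\begin{definition}\label{def:S}
The asymmetry of a network is the least $S\ge0$ such that $|\im v^*Lv|\le S\re v^*Lv$ for all $v\in\C^m$.
\end{definition}

This is the sector condition of Markov chain theory~\cite{Var}; related Laplacian phases are used for synchronization in~\cite{WCQ}. Undirected networks have $S=0$, and the directed ring has $S=\cot(\pi/m)$. Hence a network of any size whose weights are a sum of directed cycles of length at most $p$ has $S\le\cot(\pi/p)$.

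\begin{definition}
A stencil is a finitely supported family $w_j\ge0$, $j\in\Z^D$, with $\sum_jw_j\le1$, whose support generates the group $\Z^D$. Its drift is $\sum_jw_jj$. Its torus of side $p\ge2$ is the network on $(\Z/p\Z)^D$ with $(Lx)_i=\sum_jw_j(x_i-x_{i+j})$.
\end{definition}

Directed rings correspond to $D=1$ and $w_1=1$. The Laplacian of a torus has an orthogonal basis of eigenvectors whose entries have modulus one. Its eigenvalues are
\begin{align}
\lambda(\vartheta)=\sum_jw_j(1-e^{\ii j\cdot\vartheta}),\qquad \vartheta\in\tfrac{2\pi}{p}\Z^D. \label{eq:eig}
\end{align}

\begin{definition}\label{def:alg}
In a linear algorithm with $n$ states and $r$ exchanges, each agent carries $n$ vectors of $\R^d$, initially zero, from one iteration to the next. An iteration is a fixed sequence of linear combinations, $r$ applications of $L$ to one vector per agent, and one evaluation of $\nabla f_i$. The point of evaluation is the estimate $x_i(k)$. The coefficients are real scalars independent of $i$, $k$, $d$ and $\G$. Thus
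\begin{align*}
\xi(k+1)&=A(L)\xi(k)+B(L)\nabla F(x(k)),\\
x(k)&=C(L)\xi(k),
\end{align*}
for real polynomial matrices $A,B,C$. We require a non-zero stepsize, that is, $C(0)B(0)\neq0$.
\end{definition}

The class contains EXTRA~\cite{EXTRA}, DIGing~\cite{DIG}, and the Euler discretizations of PI and PI consensus, all started at the origin. It allows constant momentum and any fixed number of consensus steps. The gains may depend on $\mu$ and $L_f$.

We use two standard bounds involving the numerical range $W(Q)=\{v^*Qv:\norm v=1\}$ of a matrix $Q$.

\begin{lemma}[\cite{vN,CP}]\label{lem:std}
(a) If $W(Q)$ lies in the open right half-plane and $\phi$ is holomorphic there, then $\norm{\phi(Q)}\le\sup_{\re\lambda>0}|\phi(\lambda)|$.
(b) If $\phi$ is holomorphic near $W(Q)$, then $\norm{\phi(Q)}\le(1+\sqrt2)\max_{W(Q)}|\phi|$.
\end{lemma}

\section{Divergence of Linear Algorithms}\label{sec:div}

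After scaling the costs, any $\mu<L_f$ become $\mu=1-\delta$ and $L_f=1+\delta$ with $\delta\in(0,1)$. For $\ell\in[0,1]$, let $\F(\delta,\ell)$ be the set of functions $f$ with Lipschitz gradient that satisfy, for some \emph{center} $x_*$,
\begin{gather*}
\norm{\nabla f(x)-(x-x_*)}\le\delta\norm{x-x_*}\quad\text{for all }x,\\
(\ell-\delta)I\preceq\nabla^2f\preceq(1+\delta)I\quad\text{almost everywhere}.
\end{gather*}
Costs in $\F(\delta,\ell)$ with a common center satisfy Assumption~\ref{as:rsi}. They are strongly convex if $\ell>\delta$.

An algorithm \emph{passes the $\delta$-test} on a network if $x(k)\to X_*$ for all costs $f_i=\frac h2\norm{x-u_i}^2$ with $h\in[1-\delta,1+\delta]$ and $u_i\in\R^d$. These costs also satisfy Assumption~\ref{as:rsi}. An algorithm \emph{diverges robustly} if there are $\sigma,\epsilon>0$ such that $\liminf_ke^{-\sigma k}\norm{x_i(k)}>0$ for all $i$, even when every gradient is corrupted by an arbitrary error of norm at most $\epsilon$.

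\subsection{Two oscillations of the algorithm}

Write
\[
G(z,\lambda)=C(\lambda)(zI-A(\lambda))^{-1}B(\lambda)=\frac{M(z,\lambda)}{N(z,\lambda)}
\]
with coprime real polynomials $M,N$. Since $N$ divides $\det(zI-A(\lambda))$, we may take it monic in $z$, and $\deg_zM<\deg_zN\le n$. Also $\deg_\lambda N\le r$. To see this, keep the outputs of the $r$ exchanges as additional unknowns. By a Schur complement, $\det(zI-A(\lambda))$ is then the determinant of a matrix in which $\lambda$ enters affinely and in only $r$ rows.

Put $H(\cdot,\lambda)=1/G(\cdot,\lambda)$ and $\Delta_h=N-hM$. Along an eigenvector of $L$ with eigenvalue $\lambda$, the motion $z^k$ is sustained by the gradient $H(z,\lambda)z^k$. We call $\lambda$ \emph{regular} if $M(\cdot,\lambda)$ and $N(\cdot,\lambda)$ have no common root. Their resultant is a non-zero polynomial, so all but finitely many $\lambda$ are regular.

Suppose that the $\delta$-test is passed on a family of tori with infinitely many distinct eigenvalues in total. If $u$ is an eigenvector, then $x(k)$ equals $u$ times the step response of
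\[
T_h(z,\lambda)=\frac{h}{h-H(z,\lambda)}=-\frac{hM}{\Delta_h}.
\]
This response tends to $0$ for $\lambda\ne0$ and to $1$ for $\lambda=0$. So, for $h\in[1-\delta,1+\delta]$, we obtain two facts.
\begin{itemize}
\item[(F1)] For every eigenvalue $\lambda$ and $|z|\ge1$, we have $H(z,\lambda)\ne h$. If $\lambda$ is also regular, all roots of $\Delta_h(\cdot,\lambda)$ have $|z|<1$.
\item[(F2)] $M(1,\cdot)\equiv0$, and hence $N(1,\cdot)\not\equiv0$. Moreover, $H(\cdot,0)$ vanishes at $z=1$.
\end{itemize}
Let $q\ge1$ be the multiplicity of the root $z=1$ of $M(\cdot,0)$. By (F2), its multiplicity in $N(\cdot,0)$ exceeds $q$. Its multiplicity in $\Delta_h(\cdot,0)$ is therefore $q$, for every complex $h\ne0$.

A polynomial $\Delta(z,\lambda)$, monic in $z$, is \emph{$\theta$-stable} if, on each ray with $|\arg\lambda|<\theta$, its roots satisfy $|z|\le1$ for all small $\lambda$.

\begin{lemma}\label{lem:puiseux}
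Let $\Delta$ be $\theta$-stable with $\theta\in(\pi/4,\pi/2]$, and let $\Delta(1,\cdot)\not\equiv0$. Let $z=1$ be a root of $\Delta(\cdot,0)$ of multiplicity $q'$. Then the $q'$ roots near $1$ have the form $1-c_j\lambda+o(\lambda)$, where $c_j\ne0$ and $|\arg c_j|\le\pi/2-\theta$. Consequently, $\Delta$ vanishes to total order $q'$ at $(1,0)$, and $\Delta(1,\cdot)$ vanishes to order exactly $q'$ at $0$.
\end{lemma}

\begin{proof}
Each such root has a Puiseux expansion $z-1=-c\lambda^\gamma(1+o(1))$, with $c\neq0$ and rational $\gamma>0$. Every determination of $\lambda^\gamma$ occurs for some root. Since $|z|\le1$ implies $\re(z-1)\le0$, we have $\re(c\lambda^\gamma)\ge0$ for every determination whenever $|\arg\lambda|<\theta$.

If $\gamma$ is not an integer, the determinations sum to zero. Their real parts would then vanish on a whole sector, which is impossible. If $\gamma\ge2$, the argument of $c\lambda^\gamma$ sweeps an interval of length at least $4\theta>\pi$, which is also impossible. So $\gamma=1$ and $|\arg c|\le\pi/2-\theta$. The last statement follows by factoring $\Delta$ over its roots.
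\end{proof}

The next lemma shows that a slight rotation of the gradient makes a slow wave grow. The rotation is shared among at most $q$ waves, which is where the size of the algorithm enters.

\begin{lemma}\label{lem:wave}
In the setting of (F1)--(F2), let $\Delta_h$ be $\theta$-stable for all $h\in[1-\delta,1+\delta]$, where $\theta\in(\pi/4,\pi/2]$. Then $q\le\min\{n,r\}$, and there is $K$ with the following property. For every non-zero eigenvalue $\lambda=|\lambda|e^{-\ii(\pi/2-\psi)}$ with $\psi>0$ and $q\psi+K|\lambda|\le1$, there are $\varphi,\sigma,\omega$ such that
\begin{gather*}
H(e^{\sigma+\ii\omega},\lambda)=e^{\ii\varphi},\qquad 0<\varphi\le q\psi+K|\lambda|,\\
0<\sigma<\omega,\qquad |\lambda|/K\le\omega\le K|\lambda| .
\end{gather*}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:puiseux}, $N(1,\cdot)=\Delta_1(1,\cdot)$ vanishes to order exactly $q$ at $0$. So $q\le r$, and clearly $q\le n$. Applying that lemma to two real values of $h$ shows that $M$ and $N$ vanish to total order at least $q$ at $(1,0)$. Hence, for complex $h$,
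\[
\lambda^{-q}\Delta_h(1+u\lambda,\lambda)=P_h(u)+O(\lambda)
\]
is a polynomial in $(u,\lambda,h)$. By (F2), $P_h$ has degree $q$ for $h\neq0$, its leading coefficient is a fixed multiple of $h$, and its constant term is non-zero and independent of $h$. The negatives of its roots thus have product $K_0/h$, for a constant $K_0$. For $h=1$ they are the numbers $c_j$ of Lemma~\ref{lem:puiseux}. These lie in $|\arg c|<\pi/4$ and are symmetric under conjugation, so their arguments sum to zero and $K_0>0$.

Let $h=e^{\ii\varphi}$ with $\varphi\in[0,1]$. By enlarging $K$, we may assume that $\lambda$ is small and regular. Write the $q$ roots of $\Delta_h(\cdot,\lambda)$ near $1$ as $e^{-c_j(\varphi)\lambda}$, with $c_j$ continuous in $\varphi$. By Rouch\'e's theorem, the $|c_j(\varphi)|$ are bounded above and away from zero, uniformly. The product of the $q$ bounded roots in $u$ is analytic in $(\lambda,h)$, so $\prod_jc_j(\varphi)=K_0e^{-\ii\varphi}(1+O(\lambda))$. Following the arguments continuously from $\varphi=0$ gives
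\begin{align}
\sum_{j=1}^q\arg c_j(\varphi)=-\varphi+O(|\lambda|). \label{eq:sum}
\end{align}
The exponent $-c_j\lambda$ has argument $\pi/2+\psi+\arg c_j$. At $\varphi=0$ this exceeds $\pi/2$ for every $j$, by (F1). At $\varphi=q\psi+K|\lambda|$ it is below $\pi/2$ for some $j$, by~\eqref{eq:sum}, if $K$ is large. So it lies in $(\pi/4,\pi/2)$ for some $j$ and some intermediate $\varphi$. Take $\sigma+\ii\omega=-c_j(\varphi)\lambda$.
\end{proof}

The second oscillation will provide the friction.

\begin{lemma}\label{lem:friction}
Let $H_*$ be a rational function with $H_*(\infty)=\infty$. Suppose that on $|z|\ge1$ it omits the value $1$ and takes a value $h'\in[0,1)$. Then there is $h_*\in[h',1)$ with the following property. For every $\eta>0$ there are an integer $b\ge1$, a $b$-th root of unity $\varpi$, a sign $\pm$ and $\nu_0>0$ such that, for all $\nu\in(0,\nu_0]$, the value $h=H_*(\varpi e^{\pm\ii\nu/b})$ satisfies
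\begin{align}
b\,|h-h_*|<\eta,\qquad \pm\im h<0. \label{eq:fric}
\end{align}
\end{lemma}

\begin{proof}
By compactness, there is a largest value $h_*\in[h',1]$ taken on $|z|\ge1$, say at $z_*$. Then $h_*<1$, and $|z_*|=1$ by the open mapping theorem. Put $\phi(s)=H_*(z_*e^s)-h_*$. For small $s\neq0$ with $\re s\ge0$, we have $\phi(s)\notin[0,\infty)$, so $\arg\phi(s)\in(0,2\pi)$ is continuous there.

Along a small right half-circle from $-\ii\nu$ to $\ii\nu$, this argument increases by at least $\pi-o(1)$, because $\phi(0)=0$. So we cannot have $\arg\phi(\ii\nu)\le\pi\le\arg\phi(-\ii\nu)$. That is, $\im\phi(\ii\nu)<0$ or $\im\phi(-\ii\nu)>0$. By analyticity, one of these holds for all small $\nu>0$. If $z_*$ is a root of unity, take $\varpi=z_*$.

Otherwise, Dirichlet's approximation theorem gives arbitrarily large $b$ and $b$-th roots of unity $\varpi$ with $0<|\varpi-z_*|\le2\pi/b^2$. For large $b$, we have $b|H_*(\varpi)-h_*|<\eta$. Also $\im H_*(\varpi)\ne0$, since $z_*$ is an isolated zero of $\im H_*$ on the circle. Choose the sign so that $\pm\im H_*(\varpi)<0$, and take $\nu_0$ small.
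\end{proof}

\subsection{Costs that couple the oscillations}

For $\eta\in(0,1)$, fix a smooth $\chi_\eta:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1,\infty)$, and satisfies $t|\chi_\eta'(t)|+t^2|\chi_\eta''(t)|\le\eta$. A slowly varying function of $\log t$ will do. Let $\chi(x)=\chi_\eta(\norm x/\rho)$ with any $\rho>0$. If $\phi$ and $\nabla\phi$ vanish at $0$ and $\nabla\phi$ is $3$-Lipschitz, the product rule gives, in every dimension,
\begin{align}
\norm{\nabla^2(\chi\phi)-\chi\nabla^2\phi}\le8\eta,\quad\norm{\nabla(\chi\phi)(x)}\le5\norm x. \label{eq:cut}
\end{align}

\begin{lemma}\label{lem:gear}
There are an absolute constant $C_1\geq1$ and, for each $\eta\in(0,1/2)$, a number $\bar a(\eta)\in(0,1)$ with the following property. Let $\ell\in[0,1]$, $a_0=1$ and $|h_0-1|\le\eta$. For $l=1,\dots,J$, let $h_l\in\C$, $a_l>0$, $\tau_l\in\R$ and non-zero integers $t_l,b_l$ satisfy
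\begin{gather}
\ell-\eta\le\re h_l\le1+\eta,\qquad \textstyle\sum_{l\ge1}a_l^2\le\bar a(\eta), \label{eq:g1}\\
|\tau_l|\max\{t_l^2/a_{l-1}^2,\ b_l^2/a_l^2\}\le3\eta, \label{eq:g2}\\
a_l^2\im h_l=b_l\tau_l-t_{l+1}\tau_{l+1}\quad(0\le l\le J), \label{eq:g3}
\end{gather}
where $b_0\tau_0=t_{J+1}\tau_{J+1}=0$. Then some $f\in\F(C_1\eta,\ell)$ on $\C^{J+1}$, centered at $0$, has $\nabla f(x)=(h_lx_l)_{l=0}^J$ at each $x\ne0$ with
\[
|x_l|=a_l|x_0|,\qquad \psi_l:=b_l\arg x_l-t_l\arg x_{l-1}\in2\pi\Z
\]
for all $l\geq1$.
\end{lemma}

\begin{proof}
We first produce the real parts of the $h_l$. Put $x'=(x_1,\dots,x_J)$ and $a^2=\sum_{l\ge1}a_l^2$. Choose $\rho=\rho(\eta)$ so that $\chi=1$ on the ball of radius $2$, and define
\begin{align*}
\Phi(v)&=\tfrac12\chi(v)\textstyle\sum_{l\ge1}(\re h_l-1)|v_l|^2,\\
f^0(x)&=\tfrac12\re h_0\,|x_0|^2+\tfrac12\norm{x'}^2+\Psi(a|x_0|,x'),
\end{align*}
where $\Psi(t,x')=t^2\Phi(x'/t)$ and $\Psi(0,x')=0$. The function $\Psi$ is supported on $\norm{x'}\le\rho t$. It satisfies $\norm{\nabla^2\Psi}\le K_\eta$ and $\norm{\nabla\Psi}\le K_\eta t$, with $K_\eta$ depending only on $\eta$.

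By~\eqref{eq:cut}, the $x'x'$ block $I+\nabla^2\Phi$ of $\nabla^2f^0$ lies between $(\ell-9\eta)I$ and $(1+9\eta)I$. By the chain rule, $\Psi$ contributes $O(K_\eta a)$ to the other blocks and $O(K_\eta a|x_0|)$ to the gradient. So $f^0\in\F(10\eta,\ell)$ if $\bar a(\eta)$ is small enough. Near the points in the statement, $f^0=\frac12\sum_{l\ge0}\re h_l\,|x_l|^2$.

For the imaginary parts, fix a smooth $\zeta$ supported in $[1/2,2]$ with $\zeta(1)=1$. Let $f=f^0+\sum_{l\ge1}f^l$, where
\[
f^l(x)=\tau_l|x_0|^2\,\zeta\Big(\frac{|x_{l-1}|}{a_{l-1}|x_0|}\Big)\zeta\Big(\frac{|x_l|}{a_l|x_0|}\Big)\sin\psi_l .
\]
As a function of $(x_0,x_{l-1},x_l)$, this is homogeneous of degree two and smooth away from zero, so its gradient is Lipschitz. In a direction $y$, the first two derivatives of $\log|x_l|$ and $\arg x_l$ are bounded by $|y_l|/|x_l|$ and its square. On the support of $f^l$ we have $|x_l|\ge a_l|x_0|/2$, and likewise for $l-1$. Hence $|y^\top\nabla^2f^l\,y|$ is at most an absolute constant times
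\[
|\tau_l|\Big(|y_0|^2+\frac{t_l^2|y_{l-1}|^2}{a_{l-1}^2}+\frac{b_l^2|y_l|^2}{a_l^2}\Big).
\]
By~\eqref{eq:g1}--\eqref{eq:g2}, $\sum_l|\tau_l|\le3\eta$, and these expressions sum to at most $9\eta\norm y^2$. Thus $f\in\F(C_1\eta,\ell)$.

At the points in the statement $\sin\psi_l=0$, so only the phases contribute to the gradient of $\sum_{l\ge1}f^l$. Its $l$-th component is $\ii x_l(b_l\tau_l-t_{l+1}\tau_{l+1})/a_l^2$, which equals $\ii(\im h_l)x_l$ by~\eqref{eq:g3}.
\end{proof}

One more coordinate lets us steer the algorithm from its zero initial state onto a prescribed motion.

\begin{lemma}\label{lem:embed}
Let a linear algorithm pass the $\delta$-test on a torus, and let $\lambda_0,\dots,\lambda_J$ be eigenvalues of that torus, not necessarily distinct. Let $|z_l|=e^\sigma>1$ and $a_l>0$, and let $h_l=H(z_l,\lambda_l)$ be finite. Suppose that $f\in\F(\delta/2,\ell)$, centered at $0$, has gradient $(h_la_lz_l^k)_l$ at $(a_lz_l^k)_l$ for all $k\ge0$. Then the algorithm diverges robustly on this torus for some costs in $\F(\delta,\ell)$ on $\R^{2J+3}$ with a common center.
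\end{lemma}

\begin{proof}
\emph{The planned motion.} Write $H(\cdot,\lambda_l)=N_l/M_l$ in lowest terms. Consider the sequence that equals $a_lz_l^k/M_l(z_l)$ for $k\ge n$ and $0$ for $k<n$. Apply $N_l$ and $M_l$ to it, as polynomials in the forward shift. This gives an input that vanishes for $k<0$, and the zero-state response of $G(\cdot,\lambda_l)$ to that input. For $k\ge n$, they equal $h_la_lz_l^k$ and $a_lz_l^k$. Multiply both by an eigenvector $u^l$ for $\lambda_l$ with $|u^l_i|=1$. These are the planned gradients and iterates in the $l$-th plane.

Add a real coordinate $y$ and start from the costs
\[
f\big(\overline{u^0_i}x_0,\dots,\overline{u^J_i}x_J\big)+\tfrac h2(y-R)^2,\quad h\in[1-\tfrac\delta2,1].
\]
They lie in $\F(\delta/2,\ell)$ with center $x_*=(0,R)$, and they give the planned gradients for $k\ge n$. The planned last coordinate is $Ry_h(k)$, where $y_h$ is the step response of $T_h(\cdot,0)$. We have $y_h(0)=0$. Since $C(0)B(0)\ne0$, $y_h(k)$ is a polynomial in $h$ of degree exactly $k$ for $k\ge1$. Choose $h$ outside a countable set, so that the $y_h(k)$ are distinct and differ from their limit $1$. For some $c>0$, each of the first $n$ terms is then farther than $2c$ from $1$ and from all other terms.

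\emph{The first $n$ iterations.} Let $\hat x_i(k)$ be the planned iterate. For $k<n$, let $e_i(k)$ be the planned gradient minus the gradient of the above cost at $\hat x_i(k)$. It does not depend on $R$. Add to the cost of agent $i$ the terms
\[
\chi_{1/2}\big(\norm{x-\hat x_i(k)}/(cR)\big)\,e_i(k)^\top(x-\hat x_i(k)),\quad k<n .
\]
Their supports are disjoint, contain no other planned iterate of this agent, and stay at distance at least $cR$ from $x_*$. Their gradients are $O(1)$ and their Hessians are $O(1/R)$. For large $R$, the resulting costs $f_i$ lie in $\F(3\delta/4,\ell)$, and the algorithm follows the plan exactly.

\emph{Robustness.} For each $i$, the points $\hat x_i(k)$ are distinct and differ from $x_*$, and $e^{-\sigma k}\norm{\hat x_i(k)-x_*}$ has a positive limit. So, for small $c'$, the balls of radius $c'\norm{\hat x_i(k)-x_*}$ around them are disjoint. In each ball, replace $f_i$ by $f_i+\chi\cdot(Q-f_i)$. Here $\chi$ is the cutoff for that ball, and $Q$ is the quadratic with Hessian $I$ that agrees with $f_i$ to first order at $\hat x_i(k)$. By~\eqref{eq:cut}, the new costs lie in $\F(\delta,\ell)$ if $\eta$ and $c'$ are small.

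The planned gradients are unchanged, and the Hessians now equal $I$ within a fixed distance $\rho_0>0$ of every planned iterate. Within that distance, deviations from the plan obey the closed loop of the test with $h=1$, driven by the gradient errors. This loop is rational with a convergent step response, so its impulse response is summable. By induction on $k$, small enough errors keep all deviations below $\rho_0$.
\end{proof}

\subsection{The impossibility results}

\begin{theorem}\label{thm:ring}
Let $\delta\in(0,1)$ and fix a stencil with non-zero drift. Suppose that a linear algorithm passes the $\delta$-test on all its tori. Then, on every sufficiently large one, it diverges robustly for some strongly convex costs $f_i\in\F(\delta,0)$ on $\R^5$ with a common center.
\end{theorem}

The strong convexity modulus of these costs depends on the algorithm. Their RSI constant is $1-\delta$.

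\begin{proof}
\emph{Step 1: stability near $\lambda=0$.} Restrict $\vartheta$ in~\eqref{eq:eig} to a coordinate axis along which the drift is non-zero. Then $\lambda(\vartheta)$ traces a closed curve $\Gamma$, with $\re\lambda(\vartheta)>0$ for $\vartheta\notin2\pi\Z$, and $\lambda'(0)$ is imaginary and non-zero. So near $0$, $\Gamma$ is a single arc, traversed once and tangent to the imaginary axis. The winding number of $\Gamma$ is $0$ to the left of this arc, and therefore $\pm1$ just to its right. Hence every ray with $|\arg\lambda|<\pi/2$ starts in a bounded component of $\C\setminus\Gamma$.

Let $\Delta$ be monic in $z$, with all roots in $|z|\le1$ at every regular eigenvalue on $\Gamma$. These eigenvalues are dense in $\Gamma$. The power sums of the roots are polynomials in $\lambda$, bounded by $\deg_z\Delta$ on $\Gamma$. By the maximum principle, the same bound holds in the bounded components of $\C\setminus\Gamma$. Bounded power sums force all roots into $|z|\le1$, so $\Delta$ is $\pi/2$-stable. By (F1), this applies to $\Delta_h$ for $h\in[1-\delta,1+\delta]$.

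\emph{Step 2: the friction.} There are $h'\in(0,1)$ and a regular eigenvalue $\lambda_*\in\Gamma$ such that $\Delta_{h'}(\cdot,\lambda_*)$ has a root with $|z|>1$. Otherwise, letting $h'\to0$ and using Step~1, $N$ would be $\pi/2$-stable. Since $N(1,\cdot)=\Delta_1(1,\cdot)$, Lemma~\ref{lem:puiseux} would then give $z=1$ the same multiplicity in $N(\cdot,0)$ and in $\Delta_1(\cdot,0)$, contrary to (F2).

Apply Lemma~\ref{lem:friction} to $H(\cdot,\lambda_*)$, obtaining $h_*>0$. Decrease $\delta$ so that $\delta<h_*$, put $\eta=\delta/(2C_1)$, and take $b,\varpi,\pm,\nu_0$ from that lemma.

\emph{Step 3: the coupling.} On the torus of side $p$, let $\lambda_0$ be whichever of $\lambda(2\pi/p)$ and $\lambda(-2\pi/p)$ has negative imaginary part. As $p\to\infty$, it has $|\lambda_0|=\Theta(1/p)$ and $\psi=O(1/p)$. Lemma~\ref{lem:wave} gives $z_0=e^{\sigma+\ii\omega}$ and $h_0=e^{\ii\varphi}$, with $0<\sigma<\omega\to0$ and $0<\varphi\le K'\omega$, where $K'$ is independent of $p$. Choose eigenvalues $\lambda_1$ of these tori that tend to $\lambda_*$. Fix $\nu=\min\{\nu_0,\eta/K'\}$ and set
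\begin{gather*}
t_1=\lceil\nu/\omega\rceil,\qquad b_1=\pm b,\qquad z_1=\varpi e^{\sigma\pm\ii t_1\omega/b},\\
h_1=H(z_1,\lambda_1),\quad \tau_1=-\frac{\sin\varphi}{t_1},\quad a_1^2=\frac{b|\tau_1|}{|\im h_1|}.
\end{gather*}
As $\lambda_*$ is regular, $h_1\to H(\varpi e^{\pm\ii\nu/b},\lambda_*)$. So $h_1$ satisfies~\eqref{eq:fric} for large $p$, and $a_1\to0$. This gives~\eqref{eq:g1} and~\eqref{eq:g3} with $J=1$ and $\ell=h_*$. For~\eqref{eq:g2}, we have $|\tau_1|t_1^2\le K't_1\omega\le2\eta$ and $|\tau_1|b^2/a_1^2=b|\im h_1|<\eta$. The points $(z_0^k,a_1z_1^k)$ have $\psi_1\in2\pi\Z$. Lemmas~\ref{lem:gear} and~\ref{lem:embed} now give robust divergence for costs in $\F(\delta,h_*)$ on $\R^5$, and these are strongly convex.
\end{proof}

When the asymmetry is bounded, we must use a wave too slow to drive the friction directly. We connect the two through a chain of planes, each rotating twice as fast as the one before.

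\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1)$ there is $c_\delta>0$ such that the following holds for all $S\ge2$. Suppose that a linear algorithm with $\min\{n,r\}\le c_\delta S$ passes the $\delta$-test on all networks of asymmetry at most $S$. Then it diverges robustly on such a network with $\lceil4S\rceil$ agents, for some costs in $\F(\delta,0)$ with a common center. The weights and the dimension depend on the algorithm.
\end{theorem}

\begin{proof}
Put $\eta=\delta/(2C_1)$ and $c_\delta=\eta\,\bar a(\eta)/4$. Consider rings of $m=\lceil4S\rceil$ agents with forward weight $w_1$ and backward weight $w_{-1}$. Their Laplacians are normal, and by~\eqref{eq:eig},
\[
\frac{|\im\lambda(\vartheta)|}{\re\lambda(\vartheta)}=\frac{|w_1-w_{-1}|}{w_1+w_{-1}}\,\Big|\cot\frac\vartheta2\Big| .
\]
The asymmetry is the value of this ratio at $\vartheta=2\pi/m$, and $\cot(\pi/m)\ge S$. So every small $\lambda$ with $|\im\lambda|\le S\re\lambda$ is an eigenvalue of such a ring of asymmetry at most $S$. By (F1), Lemma~\ref{lem:wave} applies with $\theta=\arctan S$. Let $\lambda_0\to0$ along the ray with $\psi=\arctan(1/S)\le1/S$. We obtain $z_0=e^{\sigma+\ii\omega}$ and $h_0=e^{\ii\varphi}$, with $0<\sigma<\omega\to0$ and $0<\varphi\le2c_\delta$.

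All other planes use the eigenvalue $0$. By (F1)--(F2), Lemma~\ref{lem:friction} applies to $H(\cdot,0)$ with $h'=0$, and gives $b,\varpi,\pm,\nu_0$. Fix a small $\nu_1\le\nu_0$, define $J$ by $2^J\omega\in(\nu_1/2,\nu_1]$, and put
\[
z_l=e^{\sigma+\ii2^l\omega}\ \ (1\le l<J),\qquad z_J=\varpi e^{\sigma\pm\ii2^J\omega/b}.
\]
Let $h_l=H(z_l,0)$ for $l\ge1$. Since $H(\cdot,0)$ vanishes at $1$, we have $|h_l|=O(2^l\omega)$ for $1\le l<J$. So $\nu_1$ can be fixed, independently of $\omega$, such that $\sum_{1\le l<J}|h_l|\le\eta/2$. By compactness of $[\nu_1/2,\nu_1]$, for small $\omega$ the value $h_J$ satisfies~\eqref{eq:fric}, and $|\im h_J|$ stays bounded away from zero.

Take $t_l=2$ for all $l$, $b_l=1$ for $l<J$, and $b_J=\pm b$. Define
\begin{gather*}
\tau_l=-2^{-l}\sin\varphi\,\Big(1+\frac1\eta\sum_{1\le j<l}\im h_j\Big),\\
a_l^2=\frac{2^{-l}\sin\varphi}{\eta}\ \ (1\le l<J),\qquad a_J^2=\frac{b|\tau_J|}{|\im h_J|}.
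\end{gather*}
The bracket lies in $[1/2,3/2]$, so $\tau_J<0$, and substitution verifies~\eqref{eq:g3}. Next, $|\tau_l|t_l^2/a_{l-1}^2$ equals $2\sin\varphi\le\eta$ for $l=1$ and is at most $3\eta$ for $l\ge2$. Also, $|\tau_l|b_l^2/a_l^2$ is at most $3\eta/2$ for $l<J$ and equals $b|\im h_J|<\eta$ for $l=J$. This is~\eqref{eq:g2}. Finally, $\sum_{1\le l<J}a_l^2\le\varphi/\eta\le\bar a(\eta)/2$, and $a_J\to0$ because $J\to\infty$. So~\eqref{eq:g1} holds with $\ell=0$ for small $\omega$.

The points $(a_lz_l^k)_l$ have $\psi_l\in2\pi\Z$ for every $l$. Lemmas~\ref{lem:gear} and~\ref{lem:embed} complete the proof.
\end{proof}

\begin{remark}
The Euler discretization of~\eqref{eq:pic} with step $t$ has $\Delta_h=(z-1)^2+t(\lambda+\alpha h)(z-1)+t^2\beta^2\lambda^2$. Here $q=1$, while $\Delta_h(1,\cdot)$ has a double zero. By Lemma~\ref{lem:puiseux} and Step~1 above, it already fails the test on some directed ring. Lemmas~\ref{lem:wave}--\ref{lem:embed} are needed for algorithms, such as~\eqref{eq:slow} below, that pass the test on every network.
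\end{remark}

\section{Convergence with Network-Independent Gains}

We first record the comparison with strong convexity. Consider the PI algorithm
\begin{equation}\label{eq:slow}
\begin{aligned}
x(k+1)&=x(k)-(\nabla F(x(k))-v(k))/L_f,\\
v(k+1)&=v(k)-\beta Lx(k),\qquad v(0)=0.
\end{aligned}
\end{equation}
The proof uses the Lyapunov function of~\cite{LT}, written in terms of the convex conjugate $F^*$.

\begin{proposition}\label{prop:sc}
If each $f_i$ is $\mu$-strongly convex with $L_f$-Lipschitz gradient, then~\eqref{eq:slow} with $\beta=\mu/(8\kappa)$ converges linearly on every network.
\end{proposition}

\begin{proof}
Put $v_*=\nabla F(X_*)$, $\hat x=\nabla F^*(v)$, $e=x-\hat x$, $E=x^\top Lx$ and $V=F^*(v)-F^*(v_*)-X_*^\top(v-v_*)$. From $\norm{I-L}\le1$ we get $\norm{Lx}^2\le2E$. The map $\nabla F^*$ is $1/\mu$-Lipschitz, and the gradient step contracts towards $\hat x$ by the factor $1-1/\kappa$. With $+$ marking the next iterate, this gives
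\begin{align*}
\norm{e^+}^2&\le(1-1/\kappa)\norm e^2+2\kappa(\beta/\mu)^2E,\\
V^+&\le V-\beta E+\beta e^\top Lx+\beta^2E/\mu .
\end{align*}
Since $e^\top Lx\le2\norm e^2+E/4$, the function $U=V+4\beta\kappa\norm e^2$ satisfies $U^+\le U-\beta E/2-2\beta\norm e^2$.

Let $\Pi$ project orthogonally off the consensus subspace. As $v-v_*=\Pi(v-v_*)$, convexity and smoothness give
\[
\max\{V,\ \norm{v-v_*}^2/L_f\}\le(\Pi\hat x)^\top(v-v_*).
\]
Hence $V\le L_f\norm{\Pi\hat x}^2\le2L_f(E/\gap+\norm e^2)$, so $U$ decays geometrically. Finally, $\norm{\hat x-X_*}^2\le2V/\mu$.
\end{proof}

Under RSI, identity~\eqref{eq:sum} suggests sharing the integral action among many waves of different speeds. We therefore use a bank of $r$ integrators. With $v^j(0)=0$ and any $x(0)$, let
\begin{equation}\label{eq:bank}
\begin{aligned}
y(k)&=x(k)-\alpha\nabla F(x(k)),\\
v^j(k+1)&=v^j(k)+\beta_jL\,(y(k)-v^j(k)),\\
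x(k+1)&=y(k)-\textstyle\sum_{j=1}^r\pi_jv^j(k).
\end{aligned}
\end{equation}
This algorithm has $r+1$ states and $r$ exchanges. We choose the bank to imitate an integrator of order one half over a finite band, a device familiar from fractional-order control~\cite{Ous}. In the next two proofs, $O(\cdot)$ hides absolute constants.

\begin{lemma}\label{lem:filter}
For all small $\varepsilon>0$ and all $\eta\in(0,1)$, there are $r=O((\varepsilon\eta)^{-1}\log(1/\varepsilon))$ nodes $c_j\in[\varepsilon^4,\varepsilon^{-4}]$ and weights $\pi_j>0$ with $\sum_j\pi_j=1$ such that, for $|\arg u|\le\pi-\eta$,
\[
\sum_j\pi_j\frac u{u+c_j}=\frac{\sqrt u}{1+\sqrt u}+O(\varepsilon).
\]
\end{lemma}

\begin{proof}
Let $K(t)=u/(u+e^t)$, and let $g(t)=1/(2\pi\cosh(t/2))$, a probability density on $\R$. The substitution $e^t=\tau^2$ gives $\int Kg=\sqrt u/(1+\sqrt u)$, which has modulus at most one.

Write $u=-e^\zeta$ with $\eta\le|\im\zeta|\le\pi$. Where $|t-\re\zeta|\le1$, we have $K=-(t-\zeta)^{-1}+O(1)$ and $K'=O(|t-\zeta|^{-2})$. The integral of $(t-\zeta)^{-1}$ over this interval has modulus at most $\pi$. Elsewhere, $K=O(1)$ and $K'=O(e^{-|t-\re\zeta|})$.

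The function $g_0=\min\{g,\varepsilon^2\}$ has integral, supremum and Lipschitz constant $O(\varepsilon)$. Subtracting the constant $g_0(\re\zeta)$ on the above interval therefore shows that $\int Kg_0=O(\varepsilon)$. The remainder $g_1=g-g_0$ is supported where $e^{|t|}\le\varepsilon^{-4}$, and $Kg_1$ has total variation $O(1/\eta)$. So its Riemann sum on the grid $t_j=j\varepsilon\eta$ is within $O(\varepsilon)$ of its integral. Take $c_j=e^{t_j}$ at the grid points where $g_1>0$, and normalize the weights $\varepsilon\eta\,g_1(t_j)$, whose sum is $1+O(\varepsilon)$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $\kappa\ge1$ there are $C_\kappa,c_\kappa>0$ with the following property. For every $S\ge0$ there are $r\le C_\kappa(1+S)$ and gains $\beta_j,\pi_j$, depending only on $\kappa$ and $S$, such that~\eqref{eq:bank} with $\alpha=\mu/L_f^2$ converges linearly on every network of asymmetry at most $S$, for all costs satisfying Assumption~\ref{as:rsi}. More precisely, $\sup_k\varrho^{-k}\norm{x(k)-X_*}<\infty$, where $\varrho=1-c_\kappa\gap/(1+S)^2$.
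\end{theorem}

\begin{proof}
Let $\varepsilon$ be a small absolute multiple of $\kappa^{-2}$. Put $\eta=\varepsilon/(1+S)$ and $\gamma=\eta\varepsilon^5/2$. Take $c_j,\pi_j$ from Lemma~\ref{lem:filter} and set $\beta_j=\gamma c_j$. For the analysis only, let $s_0=\gamma\varepsilon^5\gap$ and $\varrho=1-\eta s_0/4$, so that $c_\kappa=\varepsilon^{12}/8$.

Algorithm~\eqref{eq:bank} has the fixed point $x=X_*$, $v^j=-\alpha\nabla F(X_*)$. Let $\tilde x,\tilde y,\tilde v^j$ denote the deviations from it. By Assumption~\ref{as:rsi},
\begin{align}
\norm{\tilde y(k)}^2\le(1-\kappa^{-2})\norm{\tilde x(k)}^2. \label{eq:contr}
\end{align}
Since $\G$ is balanced, both the consensus subspace and its orthogonal complement are invariant under $L$, and each $\tilde v^j$ stays in the complement. The transfer function from $\tilde y(k)$ to $\tilde x(k+1)$ is the identity on the consensus subspace. On the complement it is $\phi_s(L_\perp)$, where $L_\perp$ is the restriction of $L$, $s=z-1$, and
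\[
\phi_s(\lambda)=\sum_j\pi_j\frac{u}{u+c_j},\qquad u=\frac s{\gamma\lambda}.
\]
Each $\lambda\in W(L_\perp)$ has $\gap\le|\lambda|\le2$ and $|\arg\lambda|\le\arctan S\le\pi/2-2\eta$. We claim that
\begin{align}
\norm{\phi_s(L_\perp)}\le1+O(\varepsilon)\qquad\text{for }|z|\ge\varrho. \label{eq:gain}
\end{align}

\noindent{\bf Case I}: $|s|\ge\eta$. Then $|u|\ge\varepsilon^{-5}$, so $\phi_s-1=O(\varepsilon)$ on $W(L_\perp)$. Apply Lemma~\ref{lem:std}(b) to $\phi_s-1$.

\noindent{\bf Case II}: $|s|\le s_0$. Then $|u|\le\varepsilon^5$, so $\phi_s=O(\varepsilon)$ on $W(L_\perp)$. Apply Lemma~\ref{lem:std}(b) to $\phi_s$.

\noindent{\bf Case III}: $s_0<|s|<\eta$. From $|1+s|\ge\varrho$ we get
\[
\re s\ge-\eta s_0/4-|s|^2/2\ge-\tfrac34\eta|s| .
\]
So $|\arg s|\le\pi/2+\eta$ and $|\arg u|\le\pi-\eta$. Let $\phi^0(\lambda)=\sqrt s/(\sqrt s+\sqrt{\gamma\lambda})$. For $\re\lambda>0$, the arguments of the two square roots differ by at most $(\pi+\eta)/2$, so $|\phi^0|\le1/\cos(\eta/2)$. Lemma~\ref{lem:std}(a) gives $\norm{\phi^0(L_\perp)}\le1+O(\varepsilon)$. Lemmas~\ref{lem:filter} and~\ref{lem:std}(b) give $\norm{(\phi_s-\phi^0)(L_\perp)}=O(\varepsilon)$. This proves~\eqref{eq:gain}.

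In all three cases $u\ne-c_j$, so each $I-\beta_jL_\perp$ has spectral radius less than $\varrho$. Define $\norm{\tilde x}_T^2=\sum_{k\le T}\varrho^{-2k}\norm{\tilde x(k)}^2$. Parseval's identity, causality, \eqref{eq:contr} and~\eqref{eq:gain} yield
\[
\norm{\tilde x}_T\le C_0+\varrho^{-1}(1+O(\varepsilon))\sqrt{1-\kappa^{-2}}\;\norm{\tilde x}_T .
\]
Here $C_0$ bounds the response to the initial state and is independent of $T$. As $\varrho\ge1-\varepsilon$, the choice of $\varepsilon$ makes the coefficient of $\norm{\tilde x}_T$ on the right less than one. Hence $\sup_T\norm{\tilde x}_T<\infty$.
\end{proof}

\begin{corollary}\label{cor}
Fix $0<\mu<L_f$. Say that a linear algorithm serves a family of networks if $x(k)\to X_*$ on each of them for all costs satisfying Assumption~\ref{as:rsi}.

(a) For $S\ge2$, the least number of exchanges needed to serve all networks of asymmetry at most $S$ is $\Theta(S)$, with constants depending only on $\kappa$. The same holds for the number of states.

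(b) Some linear algorithm serves all tori of a stencil if and only if its drift is zero. This remains true if only convex costs on $\R^5$ are considered.
\end{corollary}

\begin{proof}
After scaling, an algorithm that serves a family passes the $\delta$-test on it, with $\delta=(\kappa-1)/(\kappa+1)$. So (a) follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}, and necessity in (b) follows from Theorem~\ref{thm:ring}.

If the drift is zero, then~\eqref{eq:eig} gives $|\im\lambda(\vartheta)|\le C\norm\vartheta^2$. Since the support generates $\Z^D$, also $\re\lambda(\vartheta)\ge c\norm\vartheta^2$ on $[-\pi,\pi]^D$. Here $c,C>0$ depend only on the stencil. The Laplacians are normal, so all the tori have asymmetry at most $C/c$, and Theorem~\ref{thm:upper} applies.
\end{proof}

\begin{remark}
The costs of Section~\ref{sec:div} also satisfy RSI for $\sum_if_i$, so the negative results hold under the weaker hypothesis of~\cite{Yi}. Theorem~\ref{thm:upper} needs RSI for $F$. The negative results do not cover adaptive or time-varying gains, agent-dependent matrix pre-conditioners, or several gradient evaluations per iteration. The constants in Corollary~\ref{cor}(a) are not matched in their dependence on $\kappa$.
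\end{remark}

\section{Conclusion}

For linear algorithms on balanced digraphs, strong convexity and the restricted secant inequality are not interchangeable. With a known strong convexity modulus, one integrator with fixed gains works on every network. With only RSI and smoothness constants $\mu<L_f$, the number of vectors that must be stored and exchanged grows linearly with the allowed asymmetry, and no finite number serves all directed rings. A bank of integrators with geometrically spaced gains attains the optimal order. The optimal dependence on $\kappa$, and the extension to algorithms with local steps, remain open.

\end{document}
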